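# The refined Jensen's inequality for uniform laws holds exactly on intervals and triangles.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be uniformly distributed on a convex body $A\subset\mathbb R^d$. We ask whether

$$\mathbb E(f\,|X\in A)\ge \mathbb E(f\,|X\in B)$$

for every continuous convex $f$ and every convex body $B\subset A$ with the same barycenter as $A$. For $d=1$ this is classical. Leorato (2009) stated it for general laws on Hilbert spaces, but it is known to fail in general in several variables. We prove that it holds when $A$ is a triangle. We also construct a counterexample for every other convex body of dimension $d\ge2$, even when the uniform density is replaced by any density that is continuous and positive on $A$. On a triangle, the inequality persists for the densities $\ell^{-4}$ with $\ell$ affine and positive. Among positive log-concave densities on an open convex planar set, only the constants satisfy it on every triangle. A convexity criterion for continuous functions of two variables follows, together with a test for regression with uniform design and bounded responses.

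*Key words:* Jensen's inequality, convex order, barycenter, triangle, Hermite–Hadamard inequality, convex regression function.

*MSC:* 60E15, 52A40, 26D15

## 1 Introduction

The mean of a convex function does not increase when a distribution is collapsed to its barycenter. This is Jensen's inequality,

$$\mathbb E f(X)\ge f(\mathbb E X). \tag{1.1}$$

One may expect the same of a partial collapse, in which $X$ is conditioned on a smaller convex set without moving the barycenter. This leads to the *refined Jensen's inequality*

$$\mathbb E(f\,|A)\ge \mathbb E(f\,|B)\qquad\text{whenever } B\subset A\ \text{ and }\ \mathbb E(X|B)=\mathbb E(X|A). \tag{1.2}$$

We call a convex body $A\subset\mathbb R^d$ *admissible* for a density $p$ if (1.2) holds for all such convex bodies $B$ and all continuous convex $f:A\to\mathbb R$. In other words, the law conditioned on $A$ must dominate, in the convex order, the laws conditioned on its concentric convex subsets.

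The statistical interest of (1.2) was pointed out by Leorato (2009). Both sides can be estimated by sample averages, so the inequality yields a test for convexity of a regression function that requires no smoothing. To use such a test with several covariates, one has to know which sets are admissible.

On the line every interval is admissible, by the cut criterion of Karlin and Novikoff (1963). Theorem 4 of Leorato (2009) asserts (1.2) for all closed bounded convex subsets of a Hilbert space. However, as Pavić, Pečarić and Perić (2011) showed, the inequality is not valid in general in several variables. For a simple example, take the uniform law with

$$A=\{|x|+|y|\le1\},\qquad B=[-0.9,0.9]\times[-0.1,0.1],\qquad f(x,y)=|x|.$$

Then $\mathbb E(f|A)=1/3$ and $\mathbb E(f|B)=0.45$. In Leorato's proof, the estimate following formula (3.9) uses one minorant $h_l\le f$ on the whole of $A\setminus B$, although the index $l$ depends on the point.

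This paper determines the convex bodies to which the one-dimensional theorem can be extended. We prove three results.

(a) Every triangle is admissible for the uniform density, and more generally for $p=\ell^{-4}$, where $\ell$ is affine and positive on the triangle (Theorem 3).

(b) No other convex body of dimension $d\ge2$ is admissible for any density that is continuous and positive on the body. In particular, (a) has no analogue for tetrahedra or higher simplices (Theorem 4).

(c) Suppose that every triangle in an open convex planar set is admissible for a positive density $p$. If $p$ is of class $C^2$, then $p^{-1/4}$ is concave. If $p$ is log-concave, then it is constant (Theorem 5).

Two earlier results are closest to (a). Hargé (2004) proved that reweighting a Gaussian law by a log-concave function, without changing its mean, decreases it in the convex order. This gives (1.2) when $X$ is Gaussian and $A$ is the whole space. Nowicka and Witkowski (2015) proved that the mean of a convex function over a simplex dominates its means over the sections through the centroid parallel to a face. For a triangle, the nontrivial sections are three particular chords, which are limiting cases of (a). Other refinements of the Hermite–Hadamard inequality on simplices are given by Mitroi and Spiridon (2011). We know of no earlier example of a convex body of dimension at least two whose uniform law satisfies (1.2) for all convex $B$.

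To prove (a), we maximize the integral of $f$ over polygons with prescribed barycenter. At a maximum, a certain convex function is orthogonal to the affine functions on every side that is free to move. The main step shows that, if these sides cover all the vertices, such a function has nonpositive integral over the polygon. This forces the extremal polygon to reach a vertex of $A$, and in a triangle such polygons are easily listed.

The main step is carried out in Section 2, and Section 3 deduces (a). Section 4 contains the counterexamples behind (b) and (c). Section 5 returns to the convexity criterion and its empirical version.

A convex body is a compact convex set with non-empty interior, and polygons and triangles are understood to be convex bodies. We write $|C|$ for the Lebesgue measure of $C$ and $\mathbb E(f|C)=\int_Cfp\,/\int_Cp$. The normalization of $p$ plays no role. For $u,u'\in\mathbb R^2$, $[u,u']$ denotes their determinant.

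## 2 Convex functions on a polygon.

We begin with an elementary fact in one variable.

**Lemma 1** *Let $h:[0,1]\to\mathbb R$ be continuous and convex, with $\int_0^1h(s)\,ds=\int_0^1sh(s)\,ds=0$. Then*

$$\Phi(t):=\int_0^t(t-s)h(s)\,ds=\int_t^1(s-t)h(s)\,ds \tag{2.3}$$

*is nonnegative, vanishes at $0$ and $1$, and satisfies $\Phi''=h$.*

**Proof.** The two integrals agree by the assumptions on $h$, and only the sign of $\Phi$ needs an argument. If $h$ is not identically zero, then $\{h<0\}$ is an interval, with endpoints $t_1<t_2$. The first formula gives $\Phi\ge0$ on $[0,t_1]$, and the second gives $\Phi\ge0$ on $[t_2,1]$. On $[t_1,t_2]$ the function $\Phi$ is concave. ∎

**Definition 1** *Let $g$ be continuous on a convex polygon. A side $S$ is* neutral *if $\int_S g\,a=0$ for every affine function $a$, the integral being taken with respect to length.*

**Theorem 1** *Let $B$ be a convex polygon and let $g:B\to\mathbb R$ be continuous and convex. If every vertex of $B$ belongs to a neutral side, then $\int_Bg\le0$.*

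**Proof.** Let $S_i=[a_i,b_i]$, $i=1,\dots,k$, be the neutral sides, listed and oriented counterclockwise, with indices taken modulo $k$. By hypothesis $k\ge2$, and for each $i$ either $b_i=a_{i+1}$ or these two points are joined by a side of $B$. Put $u_i=b_i-a_i$, and let $\Phi_i$ be the function (2.3) associated with $h_i(t)=g(a_i+tu_i)$.

*Step 1: quadrilaterals.* Let $Q\subset B$ be a convex quadrilateral with counterclockwise vertices $z,\ z+u,\ z'-u',\ z'$, where the second and third may coincide. Put $D=z'-z$. The bilinear map

$$(s,r)\mapsto(1-r)(z+su)+r(z'-su')$$

is a diffeomorphism of $(0,1)^2$ onto the interior of $Q$, with Jacobian

$$(1-r)[u,D]+r[D,u']-s[u,u'].$$

We bound the value of $g$ at the image of $(s,r)$ by $(1-r)g(z+su)+rg(z'-su')$ and integrate in $r$. This gives

$$\begin{aligned}6\int_Qg\le{}&\int_0^1g(z+su)\big(2[u,D]+[D,u']-3s[u,u']\big)\,ds\\&+\int_0^1g(z'-su')\big([u,D]+2[D,u']-3s[u,u']\big)\,ds.\end{aligned}\tag{2.4}$$

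If $k=2$, number the sides so that $b_2\ne a_1$. Apply (2.4) to $Q=B$, with $z=a_1$, $z'=b_2$, $u=u_1$ and $u'=u_2$. Both weights are affine in $s$, so the right-hand side vanishes. From now on $k\ge3$.

*Step 2: a decomposition of $B$.* Take numbers $t_i\in(0,1)$, to be chosen below, and put $z_i=a_i+t_iu_i$. The polygon $B$ splits into the convex polygon $C$ with vertices $z_1,\dots,z_k$ and the quadrilaterals $Q_i$ with vertices $z_i,b_i,a_{i+1},z_{i+1}$. Write

$$\alpha_i=[u_i,z_{i+1}-z_i],\qquad\beta_i=[z_{i+1}-z_i,u_{i+1}],\qquad\omega_i=[u_i,u_{i+1}],\qquad\kappa_i=\frac{t_{i+1}}{1-t_i}.$$

When no argument is shown, $\Phi_i,\Phi_i',\Phi_i''$ are evaluated at $t_i$.

Apply (2.4) to $Q_i$, with $u=(1-t_i)u_i$ and $u'=t_{i+1}u_{i+1}$. By (2.3),

$$\int_0^1g(z_i+su)\,ds=-\frac{\Phi_i'}{1-t_i},\qquad\int_0^1s\,g(z_i+su)\,ds=\frac{\Phi_i}{(1-t_i)^2},$$

$$\int_0^1g(z_{i+1}-su')\,ds=\frac{\Phi_{i+1}'}{t_{i+1}},\qquad\int_0^1s\,g(z_{i+1}-su')\,ds=\frac{\Phi_{i+1}}{t_{i+1}^2}.$$

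Hence

$$6\int_{Q_i}g\le-(2\alpha_i+\kappa_i\beta_i)\Phi_i'-3\kappa_i\omega_i\Phi_i+\Big(\frac{\alpha_i}{\kappa_i}+2\beta_i\Big)\Phi_{i+1}'-\frac{3\omega_i}{\kappa_i}\Phi_{i+1}.$$

Next triangulate $C$ by diagonals. Let $w_i\in(0,|C|]$ be the total area of the triangles having $z_i$ as a vertex. The mean of $g$ over a triangle is at most the mean of its three vertex values, and $g(z_i)=\Phi_i''$. Thus $6\int_Cg\le\sum_i2w_i\Phi_i''$.

Adding these bounds and collecting the terms that contain $\Phi_i$, we get $6\int_Bg\le\sum_iR_i$, where

$$R_i=2w_i\Phi_i''+2(\beta_{i-1}-\alpha_i)\Phi_i'-\kappa_i\big(\beta_i\Phi_i'+3\omega_i\Phi_i\big)+\frac{\alpha_{i-1}\Phi_i'-3\omega_{i-1}\Phi_i}{\kappa_{i-1}}. \tag{2.5}$$

We shall choose the $t_i$ so that every $R_i$ is nonpositive.

Suppose that $\omega_{i-1}\ge0$ and $\omega_i\ge0$. By Lemma 1, we can take for $t_i$ an interior maximum point of $\Phi_i$. Then $\Phi_i\ge0$, $\Phi_i'=0$ and $\Phi_i''\le0$. So $R_i\le0$, whatever the other $t_j$ may be.

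The counterclockwise angles from $u_i$ to $u_{i+1}$ are positive and add up to $2\pi$. At most one of them exceeds $\pi$, so at most one $\omega_i$ is negative. If none is, the proof is complete. Otherwise we may assume that $\omega_1<0$. We choose $t_3,\dots,t_k$ as above, and only $R_1$ and $R_2$ remain.

*Step 3: the two exceptional sides.* An affine change of coordinates with positive determinant multiplies all the $R_i$ by the same positive number. We may therefore assume that the lines of $S_1$ and $S_2$ meet at the origin, and that $u_1=(1,0)$ and $u_2=(0,-1)$. Then $B\subset[0,\infty)^2$, and we can write $a_1=(\varepsilon_1,0)$ and $b_2=(0,\varepsilon_2)$.

Every side on the boundary arc from $b_2$ to $a_1$ has a direction of the form $(\sigma,-\tau)$ with $\sigma,\tau>0$. Consequently $\varepsilon_1,\varepsilon_2>0$. By convexity this arc, which contains $z_3,\dots,z_k$, lies in the triangle with vertices $0,a_1,b_2$.

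Let $t_1$ and $t_2$ be interior maximum points of

$$\frac{\Phi_1(t)}{(\varepsilon_1+t)^3}\qquad\text{and}\qquad\frac{\Phi_2(t)}{(\varepsilon_2+1-t)^3},$$

respectively, and let $c_1,c_2\ge0$ be the maximum values. Write $z_1=(x,0)$ and $z_2=(0,y)$, so that $x=\varepsilon_1+t_1$ and $y=\varepsilon_2+1-t_2$. The cubics $c_1(\varepsilon_1+t)^3$ and $c_2(\varepsilon_2+1-t)^3$ touch $\Phi_1$ and $\Phi_2$ from above at the chosen points. Therefore

$$\begin{aligned}\Phi_1&=c_1x^3,&\Phi_1'&=3c_1x^2,&\Phi_1''&\le6c_1x,\\ \Phi_2&=c_2y^3,&\Phi_2'&=-3c_2y^2,&\Phi_2''&\le6c_2y.\end{aligned}\tag{2.6}$$

Moreover $\alpha_1=y$, $\beta_1=x$ and $\omega_1=-1$.

To bound $R_1$, write $z_k=(\xi,\zeta)$ and $u_k=(\sigma,-\tau)$. Then

$$\beta_k=\zeta,\qquad\omega_k=\tau,\qquad\alpha_k=\tau(x-\xi)-\sigma\zeta\le\tau x.$$

By (2.6), the third term of (2.5) vanishes, and the fourth equals $3c_1x^2(\alpha_k-\tau x)/\kappa_k\le0$. The polygon $C$ and the triangle $0z_1z_k$ both lie in the triangle $0z_1z_2$, on opposite sides of the line $z_kz_1$. Hence $2w_1\le2|C|\le xy-x\zeta$, and

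$$R_1\le x(y-\zeta)\cdot6c_1x-2(y-\zeta)\cdot3c_1x^2=0.$$

To bound $R_2$, write $z_3=(\xi',\zeta')$ and $u_3=(\sigma',-\tau')$. Then

$$\alpha_2=\xi',\qquad\omega_2=\sigma',\qquad\beta_2=\sigma'(y-\zeta')-\tau'\xi'\le\sigma'y.$$

Now the fourth term of (2.5) vanishes, and the third equals $-3\kappa_2c_2y^2(\sigma'y-\beta_2)\le0$. The triangle $0z_2z_3$ gives $2w_2\le2|C|\le xy-y\xi'$ as before. Hence

$$R_2\le y(x-\xi')\cdot6c_2y-2(x-\xi')\cdot3c_2y^2=0.$$

This completes the proof. ∎

## 3 The inequality on a triangle.

Theorem 1 yields an extremal principle that holds in every convex polygon and for every position of the barycenter.

**Theorem 2** *Let $p$ be constant. Let $A$ be a convex polygon, $f:A\to\mathbb R$ a continuous convex function, $B\subset A$ a convex body and $c<\mathbb E(f|B)$. Then there is a convex polygon $B^*\subset A$ that contains a vertex of $A$ and satisfies*

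$$\mathbb E(X|B^*)=\mathbb E(X|B),\qquad\mathbb E(f|B^*)>c.$$

**Proof.** We may assume that $c=0$ and $\mathbb E(X|B)=0$. For $r<1$ close to $1$, the body $rB$ lies in the interior of $A$ and $\int_{rB}f>0$. Approximate $rB$ by a convex polygon, and translate the polygon so that its barycenter is $0$. If the approximation is close enough, we obtain a polygon $B_0\subset A$ with $\int_{B_0}f>0$. Let $m$ be its number of sides.

Among all sets

$$C=A\cap H_1\cap\dots\cap H_m\qquad\text{with}\qquad\int_Cx\,dx=0, \tag{3.7}$$

where the $H_j$ are closed half-planes, let $B^*$ maximize $\int_Cf$. To see that the maximum exists, note that only half-planes $\{\langle x,\theta\rangle\le t\}$ with $\theta$ a unit vector and $t$ in a fixed compact interval are needed. The integrals are continuous in these parameters. The maximum is positive, so $B^*$ is a polygon with $\mathbb E(f|B^*)>0$, and its barycenter $0$ is an interior point.

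Suppose that $B^*$ contains no vertex of $A$. Let $S_1,\dots,S_k$ be the sides of $B^*$ that are not contained in $\partial A$, so that $k\le m$. Every vertex of $B^*$ belongs to one of them, because a vertex whose two sides lie in $\partial A$ would be a vertex of $A$. Write

$$B^*=A\cap\{\ell_1\ge0\}\cap\dots\cap\{\ell_k\ge0\},$$

where $\ell_i$ is affine, vanishes on $S_i$ and has $\|\nabla\ell_i\|=1$.

Now let the $\ell_i$ vary. For a continuous function $\varphi$, the integral of $\varphi$ over the resulting set is a $C^1$ function of the coefficients near their initial values. Indeed, its derivative with respect to $\ell_i$, in the direction of an affine function $a$, is the integral of $\varphi a/\|\nabla\ell_i\|$ over the side lying on $\{\ell_i=0\}$. This depends continuously on the coefficients as long as the lines $\{\ell_i=0\}$ and the side lines of $A$ remain pairwise distinct.

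The Lagrange multiplier rule therefore gives a nonzero pair $(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^2$ such that all the sides $S_i$ are neutral for

$$g(x)=\lambda_0f(x)+\langle\lambda,x\rangle.$$

If $\lambda_0=0$, taking $a=g$ in Definition 1 shows that the nonzero linear function $g$ vanishes on $S_1$. This is impossible, since $0$ is interior to $B^*$. After dividing by $\lambda_0$, we may thus assume that $\lambda_0=1$. Then $g$ is convex, and Theorem 1 and (3.7) give

$$0\ge\int_{B^*}g=\int_{B^*}f>0,$$

a contradiction. ∎

We can now prove the main result.

**Theorem 3** *Let $T$ be a triangle and let $p=\ell^{-4}$, where $\ell$ is affine and positive on $T$; in particular, $p$ may be constant. Then*

$$\mathbb E(f\,|T)\ge\mathbb E(f\,|B)$$

*for every continuous convex $f:T\to\mathbb R$ and every convex body $B\subset T$ with $\mathbb E(X|B)=\mathbb E(X|T)$.*

**Proof.** First let $p$ be constant. If the inequality failed, Theorem 2 with $c=\mathbb E(f|T)$ would give a counterexample containing a vertex of $T$. So we may assume that $B$ contains a vertex. Choose affine coordinates in which

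$$T=\{(s,y):0\le s\le1,\ |y|\le s\} \tag{3.8}$$

and $(0,0)\in B$. The common barycenter is $(2/3,0)$.

We identify $B$ by the usual argument for the equality case of Minkowski's centroid inequality (Bonnesen and Fenchel, 1934, §34). Let $[y_-(s),y_+(s)]$ be the section of $B$ at $s$, and let $L(s)$ be its length, with $L(s)=0$ if the section is empty. The function $L$ is concave and nonnegative on the projection of $B$, which is an interval starting at $0$. Hence $L(s)/s$ is nonincreasing on $(0,1]$. Let $\lambda$ be its value at $2/3$. Then

$$0=\int_0^1\Big(s-\frac23\Big)L(s)\,ds=\int_0^1\Big(s-\frac23\Big)\Big(\frac{L(s)}s-\lambda\Big)s\,ds.$$

The last integrand is nonpositive, so $L(s)=\lambda s$ on $(0,1)$, and $\lambda>0$.

The concave functions $y_+$ and $-y_-$ have an affine sum, so both are affine. They tend to $0$ at $s=0$, and the barycenter lies on $y=0$. Thus $y_\pm(s)=\pm\theta s$ for some $\theta\in(0,1]$, and $B$ is the image of $T$ under $(s,y)\mapsto(s,\theta y)$. Averaging the inequality

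$$f(s,\theta y)\le\frac{1+\theta}2f(s,y)+\frac{1-\theta}2f(s,-y)$$

over $T$ gives $\mathbb E(f|B)\le\mathbb E(f|T)$.

For general $\ell$, place the origin at $\mathbb E(X|T)$ and normalize $\ell(x)=1+\langle a,x\rangle$. The projective map $\pi(x)=x/\ell(x)$ has Jacobian $\ell^{-3}$. It takes $T$ onto a triangle and convex bodies in $T$ onto convex bodies. For every convex body $C\subset T$,

$$\int_Cf\,\ell^{-4}dx=\int_{\pi(C)}\tilde f(y)\,dy,\qquad\tilde f(y)=(1-\langle a,y\rangle)\,f\Big(\frac y{1-\langle a,y\rangle}\Big). \tag{3.9}$$

The function $\tilde f$ is convex, being the restriction of the perspective $(y,t)\mapsto tf(y/t)$ to a plane.

Linear functions satisfy $\tilde f=f$. Hence $\pi(B)$ and $\pi(T)$ have barycenter $0$ for the uniform law. Taking $f=1$ in (3.9) then gives $\int_C\ell^{-4}=|\pi(C)|$ for $C=B$ and $C=T$. For these two sets, $\mathbb E(f|C)$ is therefore the uniform mean of $\tilde f$ over $\pi(C)$, and the first part of the proof applies. ∎

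**Remark 1** *Equality holds for many sets $B\ne T$ and non-affine $f$. For the uniform law on (3.8), one may take $B=\{(s,y)\in T:|y|\le\theta s\}$ and any convex function of $s$. One may also take a concentric trapezoid $B=T\cap\{s_1\le s\le s_2\}$ and any convex $f$ that is positively homogeneous of degree one.*

**Remark 2** *Theorem 3 does not extend from uniform laws on convex subsets to all log-concave laws carried by $T$. In (3.8), give the median $y=0$ a density proportional to $e^{\lambda s}$, with $\lambda$ chosen so that the mean of $s$ is $2/3$. The convex function $(\varepsilon-s)_+$ has mean of order $\varepsilon^2$ under this law, but of order $\varepsilon^3$ under the uniform law on $T$.*

## 4 Other convex bodies and other densities.

We shall use the following classical results. For the last two, see Schneider (2014).

- *Poincaré–Miranda.* A continuous map $F$ from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, the coordinate $F_j$ is positive on one of the two faces orthogonal to the $j$-th axis and negative on the other.
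- *Borsuk–Ulam.* If $d\ge3$, every odd continuous map $S^{d-1}\to\mathbb R^2$ has a zero.
- *Straszewicz.* A convex body is the closed convex hull of its exposed points. A point is exposed if some supporting hyperplane meets the body in that point alone.
- *Alexandrov.* A convex function on an open convex set has a second-order Taylor expansion at almost every point.

Most of our counterexamples are thin truncated cones, like the needles of Lovász and Simonovits (1993).

**Lemma 2** *Let $A\subset\mathbb R^d$, $d\ge2$, be a convex body. Let $p$ be continuous and positive on $A$, with $\mathbb E(X|A)=0$. Let $v\in\partial A$ and write $A\cap\mathbb Rv=\{tv:-b\le t\le1\}$. Suppose that*

$$\int_{-b}^1t(1-t)^{d-1}p(tv)\,dt<0, \tag{4.10}$$

*and that some supporting hyperplane at $v$ meets $A$ in a set of dimension at most $d-2$. Then $A$ is not admissible.*

**Proof.** Choose $\delta>0$ so small that (4.10) remains true with $w(t)=1+\delta-t$ in place of $1-t$. For each small $\eta\ge0$ there is a unique $b_\eta\in(0,b)$ such that

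$$\int_{-b_\eta}^{1-\eta}t\,w(t)^{d-1}p(tv)\,dt=0.$$

Let $\nu_\eta$ be the law of $tv$ when $t$ has density proportional to $w(t)^{d-1}p(tv)$ on $[-b_\eta,1-\eta]$. It has mean $0$, and $\nu_\eta\to\nu_0$ weakly as $\eta\to0$.

Write the given hyperplane as $\{L=1\}$ with $L$ linear, and put $f=(L-1+\varepsilon)_+$. Since $w(1)>0$, there is $c>0$ such that $\int f\,d\nu_0\ge c\varepsilon^2$ for all small $\varepsilon$. On the other hand, the $(d-1)$-dimensional volume of $A\cap\{L=t\}$ tends to $0$ as $t\uparrow1$, so $\mathbb E(f|A)=o(\varepsilon^2)$. We can therefore fix $\varepsilon>0$, and then $\eta>0$, so that

$$\int f\,d\nu_\eta>\mathbb E(f|A). \tag{4.11}$$

The support of $\nu_\eta$ lies in the interior of $A$. It remains to thicken it while keeping the barycenter exactly at $0$.

For $r>0$, $z\in v^\perp$ and $\beta$ near $b_\eta$, consider the convex body

$$B(r,z,\beta)=\{tv+z+rw(t)y:\ -\beta\le t\le1-\eta,\ y\in v^\perp,\ \|y\|\le1\}.$$

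It is contained in $A$ when $(r,z,\beta)$ is near $(0,0,b_\eta)$. In the variables $(t,y)$, the conditional density is proportional to $w(t)^{d-1}p(tv+z+rw(t)y)$. So the conditional law depends weakly continuously on the parameters, up to and including $r=0$, and it equals $\nu_\eta$ at $(0,0,b_\eta)$. At $r=0$ its mean has the form $z+\tau(z,\beta)v$, where $\tau(0,\beta)$ has the sign of $b_\eta-\beta$.

Choose a small $\gamma>0$, and then a small cube $K\subset v^\perp$ centered at $0$, so that

$$\tau(z,b_\eta-\gamma)>0>\tau(z,b_\eta+\gamma)\qquad\text{for all }z\in K.$$

By (4.11), we can also arrange that, at $r=0$, the mean of $f$ exceeds $\mathbb E(f|A)$ throughout the box $K\times[b_\eta-\gamma,b_\eta+\gamma]$. On this box the barycenter satisfies the sign conditions of the Poincaré–Miranda theorem. All these strict inequalities persist for a small $r>0$. Some $B=B(r,z,\beta)$ therefore has $\mathbb E(X|B)=0$ and $\mathbb E(f|B)>\mathbb E(f|A)$. ∎

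**Theorem 4** *Let $A\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $p$ be continuous and positive on $A$. If $A$ is admissible for $p$, then $d=2$ and $A$ is a triangle.*

**Proof.** Assume that $\mathbb E(X|A)=0$, so that $0$ is interior to $A$. For a unit vector $u$, let $v(u)$ be the boundary point of $A$ in the direction $u$, and put

$$\varphi(u)=\int_{\{t:\,tu\in A\}}t\,p(tu)\,dt.$$

This function is continuous and odd. We have $t(1-t)^{d-1}<t$ for every nonzero $t\le1$, so (4.10) holds at $v(u)$ whenever $\varphi(u)\le0$. Call a face of dimension $d-1$ a facet. Lemma 2 gives the following property.

$(*)$ If $\varphi(u)\le0$, every supporting hyperplane at $v(u)$ meets $A$ in a facet.

*The case $d\ge3$.* The set $Z=\{\varphi=0\}$ is compact and symmetric. The body $A$ has at most countably many facets, since their relative interiors are disjoint open subsets of $\partial A$. The outer unit normals at a boundary point form a connected set. By $(*)$, there is thus exactly one outer unit normal $n(u)$ at $v(u)$ for each $u\in Z$.

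The map $n$ has a closed graph, so it is continuous on $Z$, and it takes at most countably many values. Also $n(u)\ne n(-u)$, because $\langle n(u),u\rangle>0$. We can therefore choose a vector $e$ such that

$$\chi(u)=\langle e,n(u)-n(-u)\rangle$$

never vanishes on $Z$. Extend $\chi$ continuously to the sphere and take the odd part of the extension, which still equals $\chi$ on $Z$. Then $(\varphi,\chi):S^{d-1}\to\mathbb R^2$ is odd, continuous and nowhere zero. This contradicts the Borsuk–Ulam theorem.

*The case $d=2$.* By $(*)$ and the oddness of $\varphi$, no two exposed points lie on opposite rays from $0$. By the theorems of Straszewicz and Carathéodory, the interior point $0$ is a convex combination of at most three exposed points. It must then be interior to a triangle $\Delta$ with exposed vertices $v_1,v_2,v_3$.

Suppose that $A\ne\Delta$. Then there is a fourth exposed point $v_0$. We shall cut small caps from $A$ at $v_1,v_2,v_3$ while keeping a whole cap at $v_0$.

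Let $P$ be the probability law on $A$ with density proportional to $p$. For $i=0,\dots,3$, let $L_i$ be a linear function whose maximum over $A$ is attained only at $v_i$. Let $K_i(s)=A\cap\{L_i>c_i(s)\}$ be the cap of probability $s$, with $K_i(0)=\emptyset$. As $s\to0$, the cap $K_i(s)$ shrinks to $v_i$. In particular, the four caps are disjoint for small $s$.

For $x=\sum_{i=1}^3\lambda_iv_i\in\Delta$, written in barycentric coordinates, put

$$F_s(x)=\frac1s\sum_{i=1}^3\int_{K_i(s\lambda_i)}y\,dP(y).$$

The map $F_s$ is continuous, and $\|F_s(x)-x\|\le\max_i\operatorname{diam}K_i(s)$. For small $s$, the map $x\mapsto x-F_s(x)$ thus sends $\Delta$ into itself. By Brouwer's fixed point theorem, $F_s$ has a zero.

With the corresponding $\lambda_i$, the convex body $B=A\setminus\bigcup_{i=1}^3K_i(s\lambda_i)$ has barycenter $0$ and probability $1-s$. The convex function $f=(L_0-c_0(s))_+$ vanishes on $A$ outside $K_0(s)\subset B$. Hence

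$$\mathbb E(f|B)=\frac{\mathbb E(f|A)}{1-s}>\mathbb E(f|A),$$

contrary to admissibility. ∎

Theorems 3 and 4, together with the one-dimensional result of Karlin and Novikoff (1963), give the classification announced in the title.

**Corollary 1** *A convex body in $\mathbb R^d$, $d\ge1$, is admissible for the uniform law if and only if it is an interval ($d=1$) or a triangle ($d=2$).*

On the line, (1.2) imposes no condition on the density. In the plane it does, even on triangles, and the exponent $4$ of Theorem 3 appears again.

**Theorem 5** *Let $\Omega\subset\mathbb R^2$ be open and convex, and let $p$ be positive and continuous on $\Omega$. Suppose that every triangle in $\Omega$ is admissible for $p$.*

*(i) If $p$ is of class $C^2$, then $p^{-1/4}$ is concave. If moreover $\Omega=\mathbb R^2$, then $p$ is constant.*

*(ii) If $p$ is log-concave, then $p$ is constant.*

**Proof.** Let $p$ have a second-order Taylor expansion at $x_0$, and let $e_1,e_2$ be any basis of $\mathbb R^2$. For small $\varepsilon>0$, the triangle $T$ in (3.8) is admissible for the density

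$$q(s,y)=\frac{p(x_0+\varepsilon se_1+\varepsilon ye_2)}{p(x_0)}=1+\varepsilon(as+by)+\varepsilon^2(\alpha s^2+\beta sy+\gamma y^2)+o(\varepsilon^2),$$

where the error is uniform on $T$. The uniform mean of $y^2$ over $T$ is $1/6$. So the barycenter $(\bar s,\bar y)$ of $T$ for $q$ satisfies

$$\bar s=\frac23+O(\varepsilon),\qquad\bar y=\frac{\varepsilon b}6+O(\varepsilon^2).$$

The chord from the vertex $(0,0)$ through the barycenter is therefore $y=\theta s$, with $\theta=\varepsilon b/4+O(\varepsilon^2)$.

By Lemma 2, condition (4.10) must fail at this vertex. With the substitution $t=1-s/\bar s$, this reads

$$\int_0^1(\bar s-s)\,s\,q(s,\theta s)\,ds\ge0. \tag{4.12}$$

Let $\bar q(s)$ be the mean of $q(s,\cdot)$ over $[-s,s]$. The definition of $\bar s$ gives $\int_0^1(\bar s-s)s\,\bar q(s)\,ds=0$, while

$$q(s,\theta s)-\bar q(s)=\varepsilon^2\Big(\frac{b^2s}4-\frac{\gamma s^2}3\Big)+o(\varepsilon^2).$$

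Subtract the vanishing integral from (4.12), divide by $\varepsilon^2$ and let $\varepsilon\to0$. We find

$$0\le\int_0^1\Big(\frac23-s\Big)s\Big(\frac{b^2s}4-\frac{\gamma s^2}3\Big)ds=\frac\gamma{90}-\frac{b^2}{144}.$$

Thus $\gamma\ge\frac58b^2$. In terms of derivatives at $x_0$ in the arbitrary direction $e_2$, this is

$$p\,p''\ge\tfrac54\,(p')^2, \tag{4.13}$$

which is equivalent to $(p^{-1/4})''\le0$. Part (i) follows, since a positive concave function on $\mathbb R^2$ is constant.

If $p$ is log-concave, Alexandrov's theorem provides the expansion at almost every $x_0$, and at such points $p\,p''\le(p')^2$. Together with (4.13), this gives $\nabla p=0$ almost everywhere. As $p$ is locally Lipschitz, it is constant. ∎

**Remark 3** *Theorem 4 does not cover unbounded sets, where Hargé's Gaussian example lies, or densities that vanish on the boundary. Theorems 3 and 5 also leave open which densities with $p^{-1/4}$ concave but not affine make every triangle admissible.*

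## 5 Statistical applications.

In this section $p$ is constant and $d=2$.

### 5.1 A convexity criterion.

Restricting the outer set to triangles gives a valid planar form of the criterion proposed by Leorato (2009). The implication $(ii)\Rightarrow(i)$ below is a standard converse of Hermite–Hadamard type; compare Trif (2008).

**Corollary 2** *Let $f$ be continuous on an open convex set $\Omega\subset\mathbb R^2$. The following are equivalent:*

*(i) $f$ is convex;*

*(ii) $\mathbb E(f|T)\ge\mathbb E(f|B)$ for every triangle $T\subset\Omega$ and every convex body $B\subset T$ with the same barycenter.*

**Proof.** $(i)\Rightarrow(ii)$ is Theorem 3.

$(ii)\Rightarrow(i)$. Shrink $B$ to the barycenter of $T$, and then let the vertices of $T$ tend to $x-u$, $x$ and $x+u$. For every segment $[x-u,x+u]\subset\Omega$, this gives

$$f(x)\le\int_{-1}^1(1-|t|)f(x+tu)\,dt.$$

If $f$ were not convex, then on some segment the difference between $f$ and its affine interpolant would have a positive maximum. At the first point of the segment where this maximum is attained, the last inequality fails for small $u\neq0$ parallel to the segment. ∎

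### 5.2 Regression with two covariates.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Assume that $X$ is uniform on a planar convex body, that $|Y|\le M$, and that $\mathbb E(Y|X)=f(X)$ with $f$ continuous. Fix $N$ pairs of concentric convex bodies $B_j\subset A_j$ in the support, with $\Pr(X\in B_j)\ge\varepsilon$.

Let $\hat{\mathbb E}_n(Y|C)$ be the average of the $Y_i$ with $X_i\in C$, or $0$ if there are none. Put

$$D_n=\min_j\big\{\hat{\mathbb E}_n(Y|A_j)-\hat{\mathbb E}_n(Y|B_j)\big\},\qquad D=\min_j\big\{\mathbb E(f|A_j)-\mathbb E(f|B_j)\big\}.$$

Given $\alpha>0$, the test rejects convexity when $D_n\le-\alpha$.

**Corollary 3** *Let $\delta_n=4N\exp\{-n\varepsilon(1-e^{-\alpha^2/(8M^2)})\}$.*

*(i) If $f$ is convex and all the $A_j$ are triangles, the test rejects with probability at most $\delta_n$.*

*(ii) If $D\le-2\alpha$, the test rejects with probability at least $1-\delta_n$.*

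**Proof.** Let $C$ be one of the $2N$ sets, and let $n_C$ be the number of design points in $C$. Conditionally on $n_C$, the inequality of Hoeffding (1963) bounds the probability of $|\hat{\mathbb E}_n(Y|C)-\mathbb E(f|C)|\ge\alpha/2$ by $2\rho^{n_C}$, where $\rho=e^{-\alpha^2/(8M^2)}$. Since $n_C$ is binomial, $\mathbb E\rho^{n_C}\le e^{-n\varepsilon(1-\rho)}$. A union bound gives $\Pr(|D_n-D|\ge\alpha)\le\delta_n$. This proves (ii). It also proves (i), because in that case $D\ge0$ by Theorem 3. ∎

The restriction to triangles in (i) cannot be dropped. For any other outer body, Theorem 4 supplies an inner body and a convex $f$ with $D<0$. By (ii), for small $\alpha$ the test then rejects this convex regression function with probability tending to one.

## References

[1] T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper.* Springer, Berlin, 1934.

[2] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130** (2004), 415–440.

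[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[4] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* **13** (1963), 1251–1279.

[5] S. Leorato. A refined Jensen's inequality in Hilbert spaces and empirical approximations. *J. Multivariate Anal.* **100** (2009), 1044–1060.

[6] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** (1993), 359–412.

[7] F.-C. Mitroi and C.I. Spiridon. Refinements of Hermite–Hadamard inequality on simplices. arXiv:1105.5043 (2011).

[8] M. Nowicka and A. Witkowski. A refinement of the left-hand side of Hermite–Hadamard inequality for simplices. arXiv:1509.03260 (2015).

[9] Z. Pavić, J. Pečarić and I. Perić. Integral, discrete and functional variants of Jensen's inequality. *J. Math. Inequal.* **5** (2011), no. 2, 253–264.

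[10] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Second expanded edition. Cambridge University Press, Cambridge, 2014.

[11] T. Trif. Characterizations of convex functions of a vector variable via Hermite–Hadamard's inequality. *J. Math. Inequal.* **2** (2008), 37–44.
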